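# Low-Precision Networks with Bounded Activations Need Nearly Cubic Size to Achieve Second-Order Convergence for In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve $d$-dimensional linear regression in context at the rate of Newton's method, exponentially faster than Gradient Descent (GD). On $\Theta(d)$ examples, the known construction performs $\Theta(d^3)$ multiplications per layer. We show that saving any polynomial factor forfeits the entire speedup, for networks with bounded activations and small random rounding errors. The networks may be wired arbitrarily and may have polynomially large weights. On isotropic Gaussian data, with depth $L$ fixed and $d\to\infty$, the best such network with $d^{3-\delta}$ neurons has exactly the risk of $L$ tuned GD steps. Every network attaining this risk makes the same predictions as GD, in mean square. With $2d$ examples and slowly vanishing label noise, the optimal risk is $1/(2^{L+1}-1)$. The exponent is sharp: with $O(d^3)$ neurons, networks of the same kind converge doubly exponentially in $L$.

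## 1 Introduction

Transformers trained on regression prompts learn to solve new regression problems from examples alone (Garg et al., 2022). An early explanation was that each layer takes a gradient step (von Oswald et al., 2023). Fu, Chen, Jia and Sharan (2023) found that trained models converge much faster than this. They also constructed a Transformer of hidden size $O(d)$ that performs $k$ iterations of Newton's method in $k+8$ layers. Their LSTMs showed no such behavior. They closed by asking which part of the architecture is responsible, and suggested access to a longer history of examples.

If access were sufficient, their construction could be made much cheaper. A fully connected network, an MLP-Mixer or a gated long convolution can read a whole prompt of $\Theta(d)$ examples using about $d^2$ nonlinear units per layer. Dense attention uses $d^3$ multiplications. One might also hope for intermediate rates at intermediate costs, from sparse attention or narrow heads.

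We rule out both possibilities for networks whose activations are bounded and rounded, on Gaussian data in high dimension. Size $O(d^2)$ suffices to reproduce $L$ steps of GD in depth $L$. Raising the size to $d^{2.99}$ does not lower the limiting risk at all, whatever the wiring and weights. At size $O(d^3)$, depth $L$ suffices for $2^{L-1}-1$ steps. So for overdetermined problems, the depth needed for risk $\epsilon$ drops from $\Theta(\log(1/\epsilon))$ to $O(\log\log(1/\epsilon))$ at the cost exponent of dense attention.

Degree counting cannot prove the lower bound, because a small deep network computes functions of very high degree. The network also has no communication bottleneck. We instead isolate one Hermite coefficient of its output, indexed by long paths through the data matrix. Any improvement over GD requires this coefficient to be nonzero, and we prove that it vanishes below cubic size. Rounding is essential: in exact arithmetic, fast matrix multiplication gives a counterexample.

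## 2 Related Work

**Depth lower bounds for in-context regression.** One GD step is optimal for a single linear-attention layer (Ahn et al., 2023; Mahankali et al., 2024). For deep attention-only models and condition number $\kappa$, Gatmiry et al. (2024) prove that $\Omega(\log\kappa)$ layers are needed. They obtain the first-order bound $\Omega(\sqrt\kappa)$ when the weights are restricted to leave the covariates unchanged. We derive first-order behavior from size and precision, allowing nonlinear transformations of the covariates.

**In-context learning without attention.** Tong and Pehlevan (2025) show experimentally that MLPs and Mixers learn regression in context. Liu et al. (2025) construct gated convolutions that perform GD steps, with optimal state size for doing so. Our lower bound concerns every algorithm that the network might run.

**Optimal first-order methods.** The optimal step sizes for Gaussian least squares come from orthogonal polynomials (Pedregosa and Scieur, 2020), and we claim no novelty for them or their risk. Lower bounds are known when the data is accessed through matrix–vector products (Braverman et al., 2020; Celentano et al., 2020). Our networks read all matrix entries directly. Reducing optimality to a few Hermite coefficients is in the spirit of Montanari and Wein (2022). The link between paths and Chebyshev polynomials is standard in random matrix theory (e.g., Feldheim and Sodin, 2010).

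**Stability of matrix multiplication.** Strong forms of numerical stability force cubic cost (Miller, 1975), and Dai and Lim (2022) relate stability to the tensor nuclear norm. The closest result is in arXiv:2612.21447, §4.1. It bounds the error of a bilinear matrix multiplication algorithm by comparing the classical product count with a precision-weighted count, like our $N/\eta^2$ below. These results concern algorithms that must output a matrix product. Our networks are deep and nonlinear, output one number, and need not form any matrix product.

## 3 Problem Setup

Fix a rational $\gamma>0$, and let $n=\gamma d$ with $d\to\infty$. The data $X\in\mathbb R^{n\times d}$, weights $w\in\mathbb R^d$, query $q\in\mathbb R^d$ and noise $e\in\mathbb R^n$ have independent standard Gaussian entries. Put
$$Y=X/\sqrt d,\qquad S=Y^\top Y,\qquad y=Yw+\sigma e,\qquad y_\star=\langle q,w\rangle/\sqrt d .$$
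A predictor $F$ sees $(X,y,q)$, and $\operatorname{Risk}(F)=\mathbb E(F-y_\star)^2$.

Throughout, $d^{-o(1)}\le\sigma\le O(1)$. We say that the label noise *vanishes* if also $\sigma\to0$, for example $\sigma=1/\log d$. This is the noiseless task of Fu et al., normalized by $d$, with labels read at finite precision.

We study the following question:

> ***How large must a network be before it can converge faster than Gradient Descent?***

### 3.1 Gradient Descent with Tuned Step Sizes

Define polynomials by $U_{-1}=0$, $U_0=1$ and
$$U_{j+1}(s)=(s-1-\gamma)U_j(s)-\gamma U_{j-1}(s).\tag{1}$$
These are rescaled Chebyshev polynomials of the second kind. The roots of $U_t$ are $s_j=1+\gamma+2\sqrt\gamma\cos\frac{j\pi}{t+1}>0$ for $1\le j\le t$. Starting at $\hat w_0=0$, take the gradient steps
$$\hat w_j=\hat w_{j-1}-\frac{(S+\sigma^2I)\hat w_{j-1}-Y^\top y}{s_j+\sigma^2},\qquad j=1,\dots,t .$$
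The prediction $\langle q,\hat w_t\rangle/\sqrt d$ equals
$$F_t^{\rm GD}=d^{-1/2}q^\top Q_t(S)Y^\top y,\qquad\text{where}\quad 1-(s+\sigma^2)Q_t(s)=\frac{U_t(s)}{U_t(-\sigma^2)}.\tag{2}$$
The polynomial $Q_t$ has degree $t-1$, and its coefficients are bounded as $d\to\infty$.

### 3.2 Solving Linear Regression with General Networks

**Definition 3.1 (Network).** The inputs are the entries of $X,y,q$, together with optional independent standard Gaussian seeds. A network of depth $L$, size $N$ and rounding level $\eta\in[0,1]$ has $N$ neurons arranged in $L$ layers. Neuron $z$ computes
$$h_z=g_z(u_{z,1},u_{z,2},\dots)+\eta\,\xi_z .$$
Here $g_z$ is a smooth function, called a gate, and the $\xi_z$ are independent standard Gaussians. Each *pre-activation* $u_{z,j}$ is an arbitrary affine function of the inputs and of neurons in earlier layers. The output $F$ is an affine function of the inputs and all neurons.

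Affine maps are exact and do not count toward size or depth. In particular, skip connections, positional encodings and fixed linear mixing of tokens are free.

We write $A\prec b$ if $(\mathbb E|A|^p)^{1/p}\le C_{p,\varepsilon}\,d^{\varepsilon}b$ for all $p\ge1$ and $\varepsilon>0$. For a family of variables, the notation refers to their maximum. If the family has polynomial size, this is equivalent to a uniform bound on its members.

**Definition 3.2 (Tame networks).** A sequence of networks of fixed depth, indexed by $d$, is *tame* if the following hold.

1. **Polynomial scale.** The numbers of seeds, neurons and pre-activations, and the magnitudes of all affine coefficients, are at most $d^{O(1)}$.
2. **Bounded activations.** All pre-activations and the output are $\prec1$.
3. **Regular gates.** For each fixed $r\ge0$, we have $\sum_{j_1,\dots,j_r}|\partial_{j_1}\cdots\partial_{j_r}g_z(u_z)|\prec1$.

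Given condition 2, condition 3 holds for GeLU, tanh, products of boundedly many inputs, softmax, and layer normalization with a fixed positive stabilizer. Section 4.3 treats ReLU.

## 4 Main Results

### 4.1 Subcubic networks cannot improve on Gradient Descent

**Theorem 4.1.** *Fix $L\ge1$ and $\delta\in(0,1]$. Every tame sequence of depth-$L$ networks with $\eta>0$ and*
$$N/\eta^2\le d^{3-\delta}$$
*satisfies*
$$\operatorname{Risk}(F)=\operatorname{Risk}(F_L^{\rm GD})+\mathbb E\,(F-F_L^{\rm GD})^2+o(1).\tag{3}$$
*If the label noise vanishes, then*
$$\operatorname{Risk}(F_L^{\rm GD})\to\frac1{1+\gamma+\dots+\gamma^L}.\tag{4}$$

Identity (3) says that any departure from the GD prediction is added in full to the risk. The budget $N/\eta^2$ covers $d^{2.99}$ neurons with $\eta=1/\log d$. It also covers $O(d^2)$ neurons with $\eta=d^{-0.49}$.

For $\gamma>1$, the matrix $S$ has limiting condition number $\kappa=\big(\frac{\sqrt\gamma+1}{\sqrt\gamma-1}\big)^2$. The risk (4) decays by the asymptotic factor $1/\gamma=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ per layer, which is the accelerated first-order rate.

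### 4.2 Second-order convergence appears at cubic size

**Theorem 4.2.** *Fix $L\ge1$. There are tame sequences of depth-$L$ networks, using only product gates, with the following properties. In (b) and (c), take $L\ge2$ and $t=2^{L-1}-1$.*

*(a) For any $\eta\to0$: size $O(d^2)$ and $\mathbb E(F-F_L^{\rm GD})^2\to0$.*

*(b) For any $\eta\to0$: size $O(d^3)$ and $\mathbb E(F-F_t^{\rm GD})^2\to0$.*

*(c) For $\eta=0$: size $O(d^{\log_27})$ and $F=F_t^{\rm GD}$.*

Part (a) shows that the bound of Theorem 4.1 is attained at every depth. Part (b) shows that the exponent 3 is optimal. Part (c) shows that the theorem needs rounding. For $n=2d$ and $\eta=\sigma=1/\log d$, we obtain:

| Size | Best limiting risk of tame depth-$L$ networks |
|---|---|
| From $C_Ld^2$ to $d^{3-\delta}$ | exactly $1/(2^{L+1}-1)$ |
| $C_Ld^3$ | at most $1/(2^{2^{L-1}}-1)$ |

### 4.3 Access to the whole prompt is not sufficient

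Consider a sequence model on $O(d)$ tokens. Let each block contain two normalizations, arbitrary fixed linear token mixing, one layer of pointwise gates, and attention with a fixed mask. Let $W$ bound the residual and MLP widths. Suppose each query attends to at most $m$ keys, and the key and value dimensions sum to $h$ over all heads.

Count each scalar multiplication inside attention as a neuron. A block then has $O(d(W+mh))$ neurons in at most six layers: normalization, score products, softmax, value products, normalization, and pointwise gates. Theorem 4.1 gives the following.

**Corollary 4.3.** *Suppose such a model has a fixed number $B$ of blocks, is tame, has rounding level $\eta\ge d^{-o(1)}$, and satisfies $W+mh\le d^{2-\delta}$ for a fixed $\delta>0$. With vanishing label noise, its risk is at least $(1+\gamma+\dots+\gamma^{6B})^{-1}-o(1)$.*

Within this class, attention-free models stay first-order until their width is nearly $d^2$. Below that width, the same holds for attention with $m=d^{0.99}$ and $h=O(d)$, and for dense attention with $h=d^{0.99}$. The construction of Fu et al. has $m,h=\Theta(d)$, which is exactly the threshold.

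Smoothness of the activation function can be dropped if its input is also rounded.

**Proposition 4.4.** *Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, such as ReLU, and let $\eta\ge d^{-o(1)}$. Theorem 4.1 remains true if some neurons instead compute $\phi(u+\eta\xi')+\sqrt2\,\eta\xi''$, with fresh standard Gaussians $\xi',\xi''$. Condition 3 of Definition 3.2 is not required for these neurons.*

## 5 Proof Sketch for Theorem 4.1

Complete proofs appear in Appendix A.

**One coefficient measures the gain over GD.** By Gaussian integration by parts, the correlation of $F$ with the error of $F_L^{\rm GD}$ is an expected mixed derivative. We differentiate once in $q$, once in the labels and $2L+1$ times in $X$, and contract the indices along a path.

**Without matrix–matrix interactions, the coefficient is zero.** Expand this derivative by the chain rule. Delete every term in which a gate combines two factors that were differentiated only in $X$. In what remains, each layer attaches at most one $X$-derivative to the query and one to the labels. So $L$ layers cannot collect $2L+1$ of them.

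**The deleted terms are negligible below cubic size.** Each deleted term contains a product of two linear forms in the $X$-directions, formed at some neuron. Later layers cannot amplify it much, since they would also amplify that neuron's rounding noise. Two linear forms cover a $d^{-2}$ fraction of the path's squared norm at best, once their neighbors on the path are chosen to match them. After we remove a few overused directions, this matching costs a further factor of about $d^{-1}$ on average over neurons. The total is about $N/(\eta^2d^3)$.

## 6 Conclusion and Discussion

For tame low-precision networks on Gaussian data, the cubic cost of the Newton construction cannot be reduced by a polynomial factor. Below that cost, tuned GD is the asymptotically unique optimal in-context algorithm, even with unrestricted access to the prompt. What dense attention supplies is $d^3$ products of data-dependent quantities per layer, at hidden size $O(d)$.

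Our results fix the depth and let $d$ grow, so they give no numerical bound at the dimension $d=20$ used by Fu et al. They do not cover LSTMs, whose unrolled depth grows with the prompt. They also exclude heavily saturated gates. Such gates can simulate threshold circuits, which multiply matrices in constant depth and subcubic size (Parekh et al., 2018). The exact optimal risk at sizes $d^3$ and above remains open.

## Appendix A: Detailed Proofs for Section 4

We write $\|\cdot\|$ for the Frobenius norm of a tensor, and $\|f\|_p=(\mathbb E\|f\|^p)^{1/p}$. Constants do not depend on $d$. Let $\Gamma$ be the standard Gaussian vector consisting of $X,w,q,e$, the seeds and all $\xi_z$. The operator $D$ differentiates with respect to $\Gamma$.

We use two standard random matrix facts. All moments of $\|Y\|_{\rm op}$ are bounded. For each polynomial $f$, we have $d^{-1}\mathbb E\operatorname{tr}f(S)\to\int f\,d\mu$, where $\mu$ is the Marchenko–Pastur law. The measure $s\,d\mu(s)$ is proportional to the semicircle law with center $1+\gamma$ and radius $2\sqrt\gamma$, so the $U_j$ are orthogonal for it.

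### A.1 Helper Results

**Lemma A.1 (Bounded activations have bounded derivatives).** *In a tame sequence, $\|D^ru\|\prec1$ for each fixed $r$, where $u$ ranges over all pre-activations and the output.*

*Proof.* We first show that for smooth tensor-valued $f$, $p\ge2$ and $0<\theta\le1$,
$$\|Df\|_p\le C_p\big(\theta^{-1}\|f\|_p+\theta\|D^2f\|_p\big),\tag{5}$$
whenever these norms are finite. We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $\Gamma_s=\Gamma\cos s+\Gamma'\sin s$, where $\Gamma'$ is an independent copy of $\Gamma$. For each $s$, the vectors $\Gamma_s$ and $\frac{d}{ds}\Gamma_s$ are independent standard Gaussians. Integrating over $s\in[0,\theta]$ gives
$$\|Df(\Gamma)-Df(\Gamma_\theta)\|_p\le C_p\,\theta\,\|D^2f\|_p .$$
Integration by parts in $\Gamma'$ gives
$$\mathbb E[Df(\Gamma_\theta)\mid\Gamma]=\frac{\mathbb E[f(\Gamma_\theta)\otimes\Gamma'\mid\Gamma]}{\sin\theta}.$$
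By Bessel's inequality, the numerator has norm at most $\mathbb E[\|f(\Gamma_\theta)\|^2\mid\Gamma]^{1/2}$. Jensen's inequality now yields (5).

We induct on the layer. The inputs have all derivatives $\prec1$. Suppose the lemma holds for the pre-activations of earlier layers. The chain rule and condition 3 give $\|D^rh_z\|\prec1$ for the neurons of those layers. By condition 1, the current pre-activations satisfy $\|D^ru\|\prec d^{C}$, with $C$ *independent of $r$*.

Fix $p\ge2$ and set
$$a_r=\limsup_{d\to\infty}\ \log_d\max\{1,\max_u\|D^ru\|_p\}.$$
Then $0\le a_r\le C$, and $a_0=0$ by condition 2. Suppose $b=a_r-a_{r-1}>0$ for some $r$. Apply (5) to $D^{r-1}u$ with $\theta=d^{-b+\varepsilon}$, where $0<\varepsilon<b$. This gives
$$a_r\le\max\{0,\ a_r-\varepsilon,\ a_{r+1}-b+\varepsilon\}.$$
Letting $\varepsilon\to0$, we get $a_{r+1}-a_r\ge b$. Repeating the argument contradicts the bound $C$. Hence every $a_r$ is zero. The output is handled in the same way. ∎

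**Path notation.** Let $k=2L+1$ and $\mathcal P=\{0,1,\dots,k+1\}$. A nonempty set of positions is *interior* if it is contained in $\{1,\dots,k\}$. Take commuting formal variables $\tau_i$ with $\tau_i^2=0$, and perturb
$$q\mapsto q+\tau_0A_0,\qquad X\mapsto X+\sum_{i=1}^k\tau_iA_i,\qquad e\mapsto e+\tau_{k+1}A_{k+1}/\sigma .$$
The rest of $\Gamma$, including $w$, is held fixed. Smooth functions act on such expressions through their Taylor series.

For a quantity $v$ and $I\subseteq\mathcal P$, let $v^I$ be the coefficient of $\prod_{i\in I}\tau_i$. It is a multilinear form in $(A_i)_{i\in I}$, which we regard as a tensor. Since $w$ is fixed, every input has $v^I=0$ for $|I|\ge2$. By Lemma A.1 and $\sigma\ge d^{-o(1)}$, we have $\|u^I\|\prec1$.

The *path tensor* is
$$\Pi(A_0,\dots,A_{k+1})=d^{-(k+1)/2}\,A_0^\top A_1^\top A_2A_3^\top\cdots A_k^\top A_{k+1}.$$
Up to the scalar factor, it is a tensor product of $k+1$ identity matrices, one for each junction between consecutive positions.

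**Lemma A.2 (Reduction to the path coefficient).** *A tame sequence satisfies (3) if $\mathbb E\langle F^{\mathcal P},\Pi\rangle\to0$. Also, (4) holds when the label noise vanishes.*

*Proof.* **Wick products.** Put $Y_j=Y^\top$ for odd $j$ and $Y_j=Y$ for even $j$. Let $W_j$ be the matrix $Y_1\cdots Y_j$ with each monomial in the entries of $X$ replaced by its Wick product. That is, each power of an entry is replaced by the monic Hermite polynomial of the same degree. Set $W_0=I$ and $W_{-1}=0$.

Multiplying a Wick product by a Gaussian variable gives the longer Wick product, plus one contraction with each existing factor. Thus
$$W_jY_{j+1}=W_{j+1}+\beta_jW_{j-1}+E_j.\tag{6}$$
The middle term is the contraction with factor $j$, where $\beta_j=\gamma$ for odd $j$ and $\beta_j=1$ for even $j$. The matrix $E_j$ collects the contractions with factors $i<j$.

To bound $E_j$, let $v_0,\dots,v_{j+1}$ be the matrix indices along the product. Contraction with factor $i<j$ contributes $1/d$ and determines $v_{i-1},v_i$ from $v_j,v_{j+1}$. This leaves $O(d^j)$ index assignments. Each is determined by $v_0$, $v_{j+1}$ and the ordered list of the remaining $j-1$ matrix entries. A sum of Wick products of $j-1$ standard Gaussians, with coefficients $c$ indexed by ordered lists, has second moment at most $(j-1)!\sum c^2$. Therefore
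$$\mathbb E\|E_j\|^2=O\big(d^j\cdot d^{-2}\cdot d^{-(j-1)}\big)=O(1/d).$$

By (1), the recursion (6) without errors is solved by $(U_j+U_{j-1})(S)$ at index $2j$ and by $U_j(S)Y^\top$ at index $2j+1$. Each error is subsequently multiplied by boundedly many factors $Y$ or $Y^\top$. Hölder's inequality gives
$$\|W_{2j}-(U_j+U_{j-1})(S)\|_{3/2}=O(1),\qquad\|W_{2j+1}-U_j(S)Y^\top\|_{3/2}=O(1).\tag{7}$$

**The error of GD is orthogonal to the network.** Let
$$Z=y_\star-F_L^{\rm GD}=d^{-1/2}q^\top\big[(I-SQ_L(S))w-\sigma Q_L(S)Y^\top e\big].$$
Let $G=\partial_q\partial_yF\in\mathbb R^{d\times n}$. The network depends on $w$ and $e$ only through $y$, so $\partial_q\partial_wF=GY$ and $\partial_q\partial_eF=\sigma G$. In particular, $\|G\|\prec1$. Integrating by parts in $q,w,e$ and using (2),
$$\mathbb E[FZ]=\frac{d^{-1/2}\,\mathbb E\langle G,U_L(S)Y^\top\rangle}{U_L(-\sigma^2)}.\tag{8}$$
The denominator is bounded away from zero. By (7), replacing $U_L(S)Y^\top$ with $W_k$ changes (8) by $o(1)$. Integrating by parts $k$ times in $X$ gives
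$$d^{-1/2}\,\mathbb E\langle G,W_k\rangle=\mathbb E\langle F^{\mathcal P},\Pi\rangle .$$
So the hypothesis implies $\mathbb E[FZ]\to0$.

Formula (8) also applies to $F_L^{\rm GD}$. Its numerator is then $d^{-1}\mathbb E\operatorname{tr}[Q_L(S)U_L(S)S]$, which tends to zero because $\deg Q_L<L$. Expanding the square of $F-y_\star=(F-F_L^{\rm GD})-Z$ proves (3).

**The value of the risk.** If $\sigma\to0$, then
$$\mathbb EZ^2=\mathbb E[y_\star Z]+o(1)\to\frac{\int U_L\,d\mu}{U_L(0)}.$$
For $j\ge1$ we have $\mathbb EW_{2j}=0$, so (7) gives $\int(U_j+U_{j-1})\,d\mu=0$. Hence $\int U_L\,d\mu=(-1)^L$. By (1), $U_L(0)=(-1)^L(1+\gamma+\dots+\gamma^L)$. This proves (4). ∎

### A.2 Proof of Theorem 4.1

Put $M=N/\eta^2$. By Lemma A.2, it suffices to prove
$$|\langle F^{\mathcal P},\Pi\rangle|\prec d^{-\delta/4}.\tag{9}$$
We argue at a fixed value of $\Gamma$. Every quantity asserted below to be $\prec1$ is bounded by a fixed polynomial in $1/\sigma$ and finitely many of the maxima in Lemma A.1 and condition 3.

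**Step 1: Pruning the chain rule removes the path coefficient.** For nonempty $I$, the chain rule reads
$$h_z^I=\sum_{\{B_1,\dots,B_r\}}\ \sum_{j_1,\dots,j_r}\partial_{j_1}\cdots\partial_{j_r}g_z(u_z)\ u_{z,j_1}^{B_1}\otimes\cdots\otimes u_{z,j_r}^{B_r},\tag{10}$$
where the first sum is over partitions of $I$ into nonempty blocks.

Define *pruned* coefficients $\tilde v^I$ layer by layer. Inputs, affine maps and the coefficients with $I=\emptyset$ are treated as before. At a neuron, apply (10) to the pruned pre-activations, keeping only partitions with at most one interior block. Let $\Delta_z^I$ be the sum of the omitted terms, also evaluated on the pruned pre-activations.

Let $b=|I\cap\{0,k+1\}|$. We claim that a neuron in layer $\ell$ has
$$\tilde h_z^I=0\quad\text{unless}\quad|I|\le1+b\ell .\tag{11}$$
The inputs satisfy this with $\ell=0$. A retained partition has at most $b+1$ blocks. By induction, a nonzero term therefore has $|I|\le(b+1)+b(\ell-1)=1+b\ell$, as claimed.

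Since $|\mathcal P|=2L+3$, it follows that
$$\tilde F^{\mathcal P}=0.\tag{12}$$
Taking $b=0$ in (11) shows that the only nonzero pruned coefficients on interior sets are singletons. Pruning leaves singletons unchanged. So *every nonzero term of $\Delta_z^I$ has two interior singleton blocks*.

**Step 2: Pruning is a shift of the rounding noise.** Let $\Delta_z=\sum_I\Delta_z^I\prod_{i\in I}\tau_i$. By construction,
$$\tilde h_z=g_z(\tilde u_z)+\eta\,(\xi_z-\Delta_z/\eta).$$
The pruned computation is thus the original network, run with $\xi_z-\Delta_z/\eta$ in place of $\xi_z$. Taylor expansion in $\xi$ gives, for every pre-activation or output $u$,
$$\tilde u^I=u^I+\sum_{m\ge1}(-1)^m\sum_{\{J_1,\dots,J_m\}}\ \sum_{z_1,\dots,z_m}\big(\partial_{\xi_{z_1}}\cdots\partial_{\xi_{z_m}}u\big)^{I\setminus\bigcup_a J_a}\otimes\bigotimes_{a=1}^m\frac{\Delta_{z_a}^{J_a}}\eta .\tag{13}$$
The $J_a$ range over unordered collections of disjoint nonempty subsets of $I$. The derivatives of $u$ here are those of the original network, so Lemma A.1 applies to them.

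**Step 3: All corrections factor through pairs of matrices.** A *pair map* on two interior positions is a linear map from a Euclidean space with orthonormal basis $(\mathbf e_\omega)$, of the form
$$\mathbf e_\omega\mapsto\sqrt{\lambda_\omega}\;a_\omega\otimes b_\omega,\qquad a_\omega,b_\omega\in\mathbb R^{n\times d},\quad\|a_\omega\|,\|b_\omega\|\le1,\quad\lambda_\omega\ge0,\quad\sum_\omega\lambda_\omega\le M .$$
A *frame* on $I$ is a tensor product of pair maps on disjoint pairs in $I$ and identity maps on the other positions of $I$. It is *proper* if it contains at least one pair map.

**Lemma A.3.** *For each nonempty $I$ there is a list of $O(1)$ proper frames $\Lambda$ on $I$ such that every pre-activation or output $u$ satisfies*
$$\tilde u^I=u^I+\sum_\Lambda\Lambda T_{u,\Lambda},\qquad\|T_{u,\Lambda}\|\prec1 .$$
*The list may depend on $\Gamma$, but not on $u$.*

*Proof.* We induct on $|I|$. For singletons the list is empty.

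First we show that for each $J\subseteq I$, the linear map $\mathbf e_z\mapsto\Delta_z^J/\eta$ is a sum of $O(1)$ maps $\Lambda\Theta$, with $\Lambda$ a proper frame on $J$ and $\|\Theta\|_{\rm op}\prec1$.

Fix an omitted partition of $J$ that contributes. By Step 1, we may write it as $\{i\},\{i'\},B_3,\dots,B_r$, with $i,i'$ interior positions. For $\omega=(z,j_1,\dots,j_r)$, put
$$c_\omega=\partial_{j_1}\cdots\partial_{j_r}g_z(u_z),\qquad c_z=\sum_{j_1,\dots,j_r}|c_\omega|,\qquad\lambda_\omega=\frac{|c_\omega|}{c_z\eta^2}.$$
Neurons with $c_z=0$ contribute nothing and are skipped. Then $\sum_\omega\lambda_\omega\le N/\eta^2=M$. Let $a_\omega$ and $b_\omega$ be the matrices $u_{z,j_1}^{\{i\}}$ and $u_{z,j_2}^{\{i'\}}$, normalized to unit norm when nonzero. This defines a pair map.

By induction, each $\tilde u_{z,j_a}^{B_a}$ with $a\ge3$ is a sum of $O(1)$ terms $\Lambda_aT_{z,j_a}$ with $\|T_{z,j_a}\|\prec1$. Here we include the identity frame, which carries $u_{z,j_a}^{B_a}$. Fix one frame $\Lambda_a$ for each block, and let $\Lambda$ be their tensor product with the new pair map. The corresponding part of $\Delta_z^J/\eta$ is $\Lambda\Theta\mathbf e_z$, where
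$$\Theta\mathbf e_z=\sum_{j_1,\dots,j_r}\operatorname{sign}(c_\omega)\sqrt{c_z|c_\omega|}\ \big\|u_{z,j_1}^{\{i\}}\big\|\,\big\|u_{z,j_2}^{\{i'\}}\big\|\ \mathbf e_\omega\otimes\bigotimes_{a\ge3}T_{z,j_a}.$$
The summands are orthogonal, and $\sum_{j_1,\dots,j_r}c_z|c_\omega|=c_z^2\prec1$. So $\|\Theta\mathbf e_z\|\prec1$. The index $\omega$ records $z$, so these vectors are also orthogonal for different $z$. Hence $\|\Theta\|_{\rm op}\prec1$.

Now substitute these factorizations into (13). The derivative of $u$ there, viewed as one tensor including the indices $z_1,\dots,z_m$, is a block of some $D^ru$, possibly divided by $\sigma$. Its norm is $\prec1$. Applying $\Theta_1\otimes\dots\otimes\Theta_m\otimes\mathrm{id}$ preserves this bound. What remains to be applied is a tensor product of proper frames and an identity, which is a proper frame on $I$. ∎

**Step 4: Proper frames are nearly orthogonal to a trimmed path.**

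**Lemma A.4.** *Let $M\le d^{3-\delta}$. For any list of $O(1)$ proper frames on $\mathcal P$, there is a tensor $\Phi$ such that*
$$\|\Phi-\Pi\|=O(d^{-\delta/4})\qquad\text{and}\qquad\|\Lambda^*\Phi\|=O(d^{-\delta/4})\ \text{ for every listed }\Lambda .$$

*Proof.* Summing over all pair maps in the list, define
$$\Sigma=\sum\lambda_\omega(a_\omega^\top a_\omega+b_\omega^\top b_\omega),\qquad\Sigma'=\sum\lambda_\omega(a_\omega a_\omega^\top+b_\omega b_\omega^\top).$$
Both are positive semidefinite with trace $O(M)$. Let $K=Md^{\delta/2-1}$. Let $P$ and $P'$ project onto the eigenspaces of $\Sigma$ and $\Sigma'$ with eigenvalues at most $K$. Their kernels have dimension $O(d^{1-\delta/2})$.

Define $\Phi$ by replacing the identity at each junction of $\Pi$ with $P$ (for junctions in $\mathbb R^d$) or $P'$ (for junctions in $\mathbb R^n$). Replacing one junction at a time shows that $\|\Phi-\Pi\|=O(d^{-\delta/4})$.

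Consider a listed frame with $m\ge1$ pair maps, indexed by $\omega_1,\dots,\omega_m$. Its $2m$ paired positions form $\nu$ maximal runs of consecutive integers. Substitute the matrices $a_{\omega_j},b_{\omega_j}$ into $\Phi$ at these positions. Each run becomes a matrix product
$$R=P_0H_1P_1\cdots H_sP_s,$$
where each $P_i$ is $P$ or $P'$, and each $H_i$ is a substituted matrix or its transpose.

The $k+2-2m$ unpaired positions include both endpoints, so there are $k+1-2m$ gaps between consecutive ones. Of these gaps, $\nu$ carry the run products $R_1,\dots,R_\nu$. Each other gap carries one projection, of squared norm $O(d)$. The remaining tensor is $d^{-(k+1)/2}$ times the tensor product of these matrices. Therefore
$$\|\Lambda^*\Phi\|^2\le C\,d^{-2m-\nu}\sum_{\omega_1,\dots,\omega_m}\lambda_{\omega_1}\cdots\lambda_{\omega_m}\prod_{a=1}^\nu\|R_a\|^2 .\tag{14}$$

We bound the sum by removing the $2m$ substituted matrices from right to left. At each step, the rightmost remaining one ends a product $R=R'HP''$, where $P''$ is a projection and $R'$ ends with a projection. Let $\omega$ be the index of $H$.

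- If the other member of its pair has not yet been removed, use $\|H\|_{\rm op}\le1$ to get $\|R\|\le\|R'\|$.
- Otherwise $\omega$ occurs in no other remaining matrix, and we sum over it. The matrix $\sum_\omega\lambda_\omega H_\omega H_\omega^\top$ is dominated by $\Sigma$ or $\Sigma'$, and $R'$ ends with the matching projection. Hence
$$\sum_\omega\lambda_\omega\|R'H_\omega P''\|^2\le K\|R'\|^2 .$$

The second case occurs exactly $m$ times. At the end, $\nu$ projections remain, contributing $O(d^\nu)$. So (14) is at most
$$C\,(Kd^{-2})^m\le C\,d^{-m\delta/2}\le C\,d^{-\delta/2}.\qquad∎$$

**Step 5: Conclusion.** By (12) and Lemma A.3, $F^{\mathcal P}=-\sum_\Lambda\Lambda T_{F,\Lambda}$. Take $\Phi$ from Lemma A.4 for this list of frames. Then
$$|\langle F^{\mathcal P},\Pi\rangle|\le\|F^{\mathcal P}\|\,\|\Pi-\Phi\|+\sum_\Lambda\|T_{F,\Lambda}\|\,\|\Lambda^*\Phi\|\prec d^{-\delta/4}.$$
This is (9), and Theorem 4.1 follows. ∎

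### A.3 Proof of Theorem 4.2

By (2), $F_t^{\rm GD}$ is a bounded linear combination of the products
$$d^{-1/2}\,q^\top(Y^\top Y)^jY^\top y,\qquad 0\le j<t.\tag{15}$$

**(a) Work inward from both ends.** Start with the vectors $q$ and $y$. In each of the first $L-1$ layers, multiply both current vectors by the next factor, $Y$ or $Y^\top$. This uses $O(d^2)$ gates, each multiplying an entry of $X$ by a vector entry, followed by sums with coefficient $d^{-1/2}$.

The $j$th product in (15) consists of the two vectors obtained after $j$ multiplications, with one matrix between them. Layer $L$ computes all of these products using $O(d^2)$ three-input gates, summed with coefficient $1/d$.

Rounding adds independent Gaussian noise of variance $O(\eta^2)$ to each vector entry and to the output. Given $X$, each computed vector is a centered Gaussian whose covariance has operator norm at most a fixed polynomial in $\|Y\|_{\rm op}$. The vectors on the query side are conditionally independent of those on the label side. So all vector entries and the output have bounded moments, and the network is tame. Each term of $F-F_L^{\rm GD}$ contains a factor $\eta$, and the same bounds give $\|F-F_L^{\rm GD}\|_2=O(\eta)$.

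**(b) Double the length in each layer.** Call a product of consecutive vector or matrix factors of (15) a *word*. There are $O(1)$ words, each of length at most $2t+1<2^L$. In layer $\ell$, compute each word with length in $(2^{\ell-1},2^\ell]$ as a product of two words of length at most $2^{\ell-1}$.

Represent a computed vector by its entries. Represent a computed matrix $B$ by the entries of $\sqrt d\,(B-\mathbb EB)$. Inductively, the computation is equivariant in law under orthogonal changes of basis in $\mathbb R^n$ and $\mathbb R^d$. So $\mathbb EB$ is zero or a bounded multiple of the identity. Each new representation is thus an affine function of the old ones and of $O(d^3)$ pairwise products of their entries.

Rounding adds independent Gaussian entries of variance $O(\eta^2/d)$ to each matrix product, and of variance $O(\eta^2)$ to each vector and to the output. A computed matrix is therefore a fixed polynomial in $Y$, in $\eta$ times independent Gaussian matrices normalized like $Y$, and in their transposes. Each of its entries has gradient of norm $O(d^{-1/2})$ in every moment. The Gaussian Poincaré inequality $\|f-\mathbb Ef\|_p\le C_p\|Df\|_p$ (Pisier, 1986) shows that the represented entries have bounded moments.

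Conditionally on $X$ and the matrix noises, the vectors and the output are bounded as in (a). So the network is tame, and $\|F-F_t^{\rm GD}\|_2=O(\eta)$.

**(c) Use fast matrix multiplication.** Take $\eta=0$ in (b). Unrolling the algorithm of Strassen (1969) expresses each matrix product as a linear function of $O(d^{\log_27})$ products of linear forms. All coefficients lie in $\{0,\pm1\}$. Divide each linear form by $d^2$, and multiply the outgoing coefficients by $d^4$. The pre-activations keep bounded moments, the coefficients are polynomial in $d$, and the output is exactly $F_t^{\rm GD}$. ∎

### A.4 Proof of Proposition 4.4

We replace each such neuron by a regular one with the same conditional law.

Let $\psi(x)=\phi(\eta x)/\eta$, which is 1-Lipschitz. Let $H(a,v)$ be the distribution function of $V=\psi(a+\zeta_1)+\zeta_2$, where $\zeta_1,\zeta_2$ are independent standard Gaussians. Write $\Psi$ and $f$ for the standard normal distribution function and density. Then
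$$H(a,v)=\iint\mathbf 1\{\psi(x)+x'\le0\}\,f(x-a)\,f(x'+v)\,dx\,dx' .$$
So $H$ is smooth, with $\partial_vH>0$. Define a smooth function $T$ by $H(a,T(a,\zeta))=\Psi(\zeta)$. For a standard Gaussian seed $\zeta$, the variable $T(a,\zeta)$ has the law of $V$.

We bound the derivatives of $T$, evaluating $H$ at $v=T(a,\zeta)$. The Gaussian isoperimetric inequality states that the $s$-neighborhood of a set of measure $\Psi(\zeta)$ has measure at least $\Psi(\zeta+s)$. Since $V$ is $\sqrt2$-Lipschitz in $(\zeta_1,\zeta_2)$, it gives
$$\partial_vH\ge f(\zeta)/\sqrt2 .$$

Each derivative $\partial^\alpha H$ of positive order is the integral of a fixed mean-zero polynomial in $(\zeta_1,\zeta_2)$ over the event $\{V\le v\}$. This event or its complement has probability $\Psi(-|\zeta|)\le Cf(\zeta)$. Integrate over whichever is smaller, splitting at radius $2(1+|\zeta|)$. This gives
$$|\partial^\alpha H|\le C_\alpha(1+|\zeta|)^{C_\alpha}f(\zeta).$$

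By implicit differentiation, each derivative of $T$ of positive order is a polynomial in the ratios $\partial^\alpha H/\partial_vH$ and $\Psi^{(j)}(\zeta)/\partial_vH$, with $|\alpha|,j\ge1$. It is therefore bounded by a polynomial in $|\zeta|$, uniformly in $a$ and $\psi$. Also, the median $T(a,0)$ is within a constant of $\psi(a)$.

Since $\eta\ge d^{-o(1)}$ and $u\prec1$, the gate $g(u,\zeta)=\eta\,T(u/\eta,\zeta)$ satisfies condition 3. Given $u$, the neuron $g(u,\zeta)+\eta\xi$ has the law of $\phi(u+\eta\xi')+\sqrt2\,\eta\xi''$. Using a fresh seed for each replacement preserves the size, the depth, and the joint law of the data and all neurons. The new network is tame, so Theorem 4.1 applies. ∎
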